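\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\pr}{\mathrm{Pr}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mS}{\mathcal{S}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\DeclareMathOperator{\Var}{Var}

\title[An Elementary Approach to Kernel Estimation on Simplicial Complexes]{Kernel Estimation on Evolving Simplicial Complexes:\\ An Elementary Proof of Consistency and Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

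\begin{document}

\begin{abstract}
Group interactions in an evolving network can be recorded as simplices, and a kernel estimator of Kaul and Imaizumi predicts when a simplex will gain a vertex. Their analysis of its consistency and asymptotic normality uses mixing coefficients, a smoothness assumption and Stein's method. We give a proof of about two pages that uses none of these. Under the prediction model, the leading term of the error is already a martingale, so the textbook argument for independent variables applies almost unchanged. We invoke no central limit theorem or ergodic theorem. The proof also gives a mean-square error rate and convergence of the rescaled error in Wasserstein distance. Consistency needs the queried feature to recur, a condition that is implicit in the original argument and cannot be dropped.
\end{abstract}

\maketitle

\section{Introduction}

Many networks change through events that involve several nodes at once, such as a joint paper or a message with many recipients. Link prediction asks whether two nodes will become adjacent. Its higher-order version asks whether an existing group will acquire another member. \citet{KI} represent groups as simplices and suppose that this happens with a probability $g(F)$ determined by a local feature $F$. From $T$ snapshots of the network they build a kernel estimator $\tilde g_T(F)$.

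Their main theoretical result has two parts. The estimator is consistent (their Theorem~1), and $\sqrt T(\tilde g_T(F)-g(F))$ is asymptotically normal (their Theorem~2). Both parts are conditional on the closed class that the underlying finite Markov chain enters.

The original argument is long. It passes to a proxy estimator and splits the error into bias and variance. The bias is controlled by a smoothness assumption on $g$. The variance is controlled by $\alpha$-mixing and a division of time into three ranges. Normality comes from a seven-term expansion of Stein's equation. Three further lemmas are imported from \citet{SCJ14}.

\textbf{Our Approach:}
The kernel gives its main weight to observations whose feature is \emph{exactly} $F$. Given the past, each of these has mean exactly $g(F)$, so their residuals add up to a martingale. There is then no bias to estimate, and there are no correlations across time to bound. Consistency follows by adding variances, and normality follows by multiplying characteristic functions. Conditioning on the closed class affects only the steps taken before the chain enters it, and these contribute $O(1)$ in mean square.

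This proof has the following advantages.
\begin{itemize}
\item It needs two short lemmas, and its deepest external input is L\'evy's continuity theorem.
\item It uses neither mixing nor smoothness, and periodic chains need no separate treatment.
\item It gives the root-mean-square error $O(T^{-1/2}+\beta)$ for bandwidth $\beta$, a one-step formula for the limiting variance, and Wasserstein convergence for the estimator itself.
\end{itemize}

Two points in the original formulation need care. First, we average over the whole observed history, as the original proofs do. Second, consistency is stated there for every $F$, but it can fail for a feature that eventually stops appearing. We prove it for all other features, and for the queries at time $T$ for which the estimator was defined. The normality theorem needs no such qualification. Section~\ref{sec:examples} explains both points.

\subsection{Related Studies}

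\textbf{Prediction in dynamic networks:}
\citet{Benson} introduced higher-order link prediction. The statistical framework of \citet{KI} comes from the work of \citet{SCJ12,SCJ14} on single links, and their normal approximation adapts \citet{Sunklodas}. The conditional-mean identity from which we start already appears in the bias calculations of \citet[Lemma~3.4]{SCJ12} and \citet[Lemma~4]{KI}. We use it for the fluctuations as well. The observation that a query made at time $T$ eventually comes from a closed class is also in \citet{SCJ12}.

\textbf{Limit theorems for Markov chains:}
\citet[Section~6]{SCJ14} remark that general results on ergodic chains could replace Stein's method. The shortest such route that we know is the martingale approximation of \citet{Gordin}, presented for finite chains by \citet{SV}. It constructs an approximating martingale and then appeals to the martingale central limit theorem and the ergodic theorem. The bias and the conditioning would still have to be treated. In our proof the residual sum needs no approximating martingale, and neither theorem is quoted.

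\textbf{Origin of the tools:}
The individual devices are classical. Normal limits for transition frequencies are treated by \citet{AG} and \citet{Bil61a}, and martingales are used for inference on Markov processes by \citet{Bil61b}. Lemma~\ref{lem:average} is the Poisson-equation argument associated with \citet{Gordin}, used here only as a law of large numbers. Dividing by a product of conditional characteristic functions is a standard device of martingale limit theory; see the principle of conditioning of \citet{Jak}, and \citet{Brown} for an earlier relative. Our contribution is to reduce the theorems of Kaul and Imaizumi to these few steps.

\section{Preliminary: Evolving Simplicial Complexes}

This section and the next recall the setting of \citet{KI}.

\begin{definition}[Graph simplicial complex]
Let $V$ be the vertex set of a finite graph. A \emph{graph simplicial complex} (GSC) is a family $\mG$ of non-empty subsets of $V$ that is closed under taking non-empty subsets. Its members of size $d+1$ are its \emph{$d$-simplices}, and $\mG(d)$ denotes the set of them.
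\end{definition}

We observe random GSCs $\mG_0,\mG_1,\dots$ on $V$. For a fixed $p\ge 0$, the windows
\[
S_t=(\mG_{t-p},\dots,\mG_t),\qquad t\ge p,
\]
form a time-homogeneous Markov chain on a finite set $\mS$, with transition matrix $P$ and any initial distribution. Kaul and Imaizumi take the complexes to be nested, $\mG_t\subseteq\mG_{t+1}$. We allow this but do not require it (see Remark~\ref{rem:nested}).

\begin{definition}[Closed class]
A non-empty set $C\subseteq\mS$ is a \emph{closed class} if the chain cannot leave $C$ and can reach every state of $C$ from every other. Its \emph{entrance time} is $T_C=\inf\{t\ge p:S_t\in C\}$, and $S_C$ is the event $\{T_C<\infty\}$.
\end{definition}

Throughout, we fix a closed class with $\pr(S_C)>0$. We write $\pr_C$, $\E_C$ and $\Var_C$ for probability, expectation and variance given $S_C$, and we put $\|X\|=(\E_C|X|^2)^{1/2}$.

\section{Predicting the Arrival of a Simplex}

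\subsection{Candidates and Features}

Fix a dimension $d$ and a radius $k$. A \emph{candidate} at time $t$ is a pair $a=(\sigma,v)$, where $\sigma\in\mG_t(d)$ and $v\notin\sigma$ is a vertex within $k$ edges of $\sigma$. Pairs with $\sigma\cup\{v\}\in\mG_t$ may be kept or discarded, and the proofs cover both conventions. Let $\mA_t$ be the set of candidates. The \emph{outcome} of $a$ is
\[
Y_{t+1}(a)=\I\{\sigma\cup\{v\}\in\mG_{t+1}\}.
\]
The \emph{feature} $F_t(a)$ is an integer vector. It lists the numbers of faces of each dimension near $\sigma$, followed by a score for the co-occurrences of $v$ with the vertices of $\sigma$. As in the original analysis, candidates and features are determined by the state $S_t$. We use nothing else about them.

\subsection{Prediction Model and Kernel Estimator}

\textbf{Prediction model}:
For an unknown function $g$ with values in $[0,1]$,
\begin{equation}\label{eq:model}
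\pr(Y_{t+1}(a)=1\mid S_t)=g(F_t(a)),\qquad a\in\mA_t.
\end{equation}
Outcomes at the same time step may depend on one another in any way.

\textbf{Estimator}:
Put $n=T-p$. All sums and products over $t$ run from $p$ to $T-1$. For a radius $\delta\ge0$ and a bandwidth $\beta=\beta_T\ge0$, define
\begin{gather}
K(F,F')=\I\{F'=F\}+\beta\,\I\{\|F'-F\|_1\le\delta\},\notag\\
\tilde g_T(F)=\frac{\sum_t w_t\sum_{a\in\mA_t}K(F,F_t(a))\,Y_{t+1}(a)}
{\sum_t w_t\sum_{a\in\mA_t}K(F,F_t(a))}.\label{eq:est}
\end{gather}
The original kernel has a normalizing factor, which cancels in this ratio. The weight $w_t$ may be any positive function of $S_t$. This includes both choices in \citet{KI}, namely $w_t=1$ in their definition and $w_t=1/|\mG_t(d)|$ in their analysis. The estimator is \emph{well defined} if its denominator is positive, and otherwise we set it to $0$. Since $\mS$ is finite, there is a constant $L$ with $w_t|\mA_t|\le L$ for all $t$.

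\section{Theoretical Properties of the Estimator}

Fix $F$. The weighted number of exact matches at time $t$ and their total residual are
\[
D(S_t)=w_t\,\bigl|\{a\in\mA_t:F_t(a)=F\}\bigr|,\qquad
\xi(S_t,S_{t+1})=w_t\sum_{a\in\mA_t:\,F_t(a)=F}\bigl(Y_{t+1}(a)-g(F)\bigr).
\]
These formulas define functions $D$ on $\mS$ and $\xi$ on $\mS^2$, both bounded by $L$ in absolute value. Each state of $C$ is visited with positive probability, so the model \eqref{eq:model} gives
\begin{equation}\label{eq:centered}
\sum_y P(x,y)\,\xi(x,y)=0\qquad\text{for all }x\in C.
\end{equation}
This is the only consequence of the model that we use. Set
\[
\hat d_T=\frac1n\sum_t D(S_t),\qquad M_T=\sum_t\xi(S_t,S_{t+1}).
\]
The two constants in the analysis of \citet{KI} are
\begin{equation}\label{eq:constants}
R(C)=\lim_{T\to\infty}\E_C\,\hat d_T,\qquad
\sigma_c^2=\lim_{T\to\infty}T^{-1}\Var_C(M_T).
\end{equation}
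In their notation, $M_T-\E_CM_T$ is $\sum_tq_t$. We will see that both limits exist for every $F$. Constants implied by $O(\cdot)$ never depend on $T$ or $\beta$.

\subsection{Consistency}

We say that $F$ \emph{occurs in $C$} if some state of $C$ has a candidate with feature $F$. Equivalently, $D$ does not vanish identically on $C$.

\begin{theorem}[Consistency]\label{thm:consistency}
Suppose that $F$ occurs in $C$. Conditional on $S_C$, the estimator $\tilde g_T(F)$ is well defined with probability $1-O(1/T)$, and
\[
\|\tilde g_T(F)-g(F)\|=O(T^{-1/2}+\beta).
\]
In particular, if $\beta=o(1)$, then $\tilde g_T(F)\to g(F)$ in probability. In that case the estimates at all current queries $F_T(a)$, $a\in\mA_T$, are also well defined with probability tending to $1$, and their largest error tends to $0$ in probability.
\end{theorem}

The proof is in Appendix~\ref{app:consistency}.

\subsection{Asymptotic Normality}

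The Wasserstein distance is $d_w(X,Z)=\sup_h|\E h(X)-\E h(Z)|$, where $h$ ranges over the $1$-Lipschitz functions on $\R$.

\begin{theorem}[Asymptotic Normality]\label{thm:normal}
Let $F$ be any feature. Suppose that $\sigma_c>0$ and $\beta=o(T^{-1/2})$. Then $R(C)>0$ and, conditional on $S_C$,
\[
\sqrt T\,\bigl(\tilde g_T(F)-g(F)\bigr)\overset{d}{\longrightarrow}\mN\bigl(0,\sigma_c^2/R(C)^2\bigr)
\qquad\text{as }T\to\infty.
\]
The convergence also holds in $d_w$.
\end{theorem}

This is Theorem~2 of \citet{KI} without its mixing and smoothness hypotheses. The proof is in Appendix~\ref{app:normal}. It also shows that, if $\pi$ is the stationary distribution on $C$, then
\begin{equation}\label{eq:formula}
R(C)=\sum_{x\in C}\pi(x)D(x),\qquad
\sigma_c^2=\sum_{x,y\in C}\pi(x)P(x,y)\,\xi(x,y)^2.
\end{equation}
Their auxiliary quantitative bound for general mixing sequences (their Theorem~3) is not needed, and we do not reprove it.

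\section{Examples and Discussion}\label{sec:examples}

Take $V=\{1,2,3\}$, $d=k=1$, $p=0$ and $w_t=1/3$, and count only absent simplices as candidates. The two states are the hollow triangle and the filled triangle. The hollow triangle has three candidates, which share one feature $F$ and one outcome. The filled triangle has none. Start from the hollow triangle, and at each step fill it with probability $1/2$. Then \eqref{eq:model} holds with $g\equiv1/2$, which satisfies the smoothness assumption of \citet{KI}.

\begin{example}[A feature that disappears]
Let the triangle stay filled forever, so that $C$ consists of the filled state. The process is nested. It is also $\alpha$-mixing, because it is constant from time $r$ on with probability $1-2^{-r}$. However, $\tilde g_T(F)=1/T_C$ for all $T\ge T_C$, and this does not converge to $1/2$ in probability. Hence the condition that $F$ occurs in $C$ cannot be removed from Theorem~\ref{thm:consistency}, even under the original hypotheses. By \eqref{eq:formula} it is equivalent to $R(C)>0$, which is asserted in the proof of Lemma~3 of \citet{KI} and used from then on.
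\end{example}

\begin{example}[A feature that recurs]\label{ex:recur}
Let the filled triangle become hollow again after one step. Now $C$ contains both states, and the hollow one has stationary probability $2/3$. By \eqref{eq:formula}, $R(C)=2/3$ and $\sigma_c^2=1/6$. Thus $\sqrt T(\tilde g_T(F)-1/2)$ converges to $\mN(0,3/8)$.
\end{example}

\begin{remark}[Nested complexes]\label{rem:nested}
A nested sequence of complexes on a finite vertex set is eventually constant, so $C$ is then a single state $x$. By \eqref{eq:centered}, $\xi(x,x)=0$, and hence $\sigma_c=0$. The normality theorem therefore has content only when simplices can also disappear. For this reason we prove it for every finite chain.
\end{remark}

\begin{remark}[Range of summation]
The displayed definition of the estimator in \citet{KI} sums over the last $p+1$ time steps, whereas their error decomposition and proofs sum over $p\le t<T$, as in \eqref{eq:est}. For general chains the short range cannot give consistency: in Example~\ref{ex:recur} it yields only the values $0$ and $1$. For nested chains both conclusions do hold with the short range. The normality statement is vacuous by Remark~\ref{rem:nested}. Once the range lies beyond $T_C$, inequality \eqref{eq:basic} below, applied to that range, bounds the error by $L\beta/D(x)$ whenever $F$ occurs in $C=\{x\}$.
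\end{remark}

\section{Conclusion}

The prediction model makes the residuals of exact matches a martingale difference sequence. Together with the finiteness of the state space, this is enough for the consistency and asymptotic normality of the estimator of Kaul and Imaizumi. The proof does not depend on the design of the features, so it applies to any discrete features determined by the current window.

\appendix

\section{Proof for Consistency}\label{app:consistency}

Let $\mH_t$ be the $\sigma$-algebra generated by $S_p,\dots,S_t$, and let $J_t=\I\{S_t\in C\}$. A history that ends in $C$ already implies $S_C$, so further conditioning on $S_C$ changes nothing:
\begin{equation}\label{eq:markov}
\pr_C(S_{t+1}=y\mid\mH_t)=P(S_t,y)\qquad\text{on }\{J_t=1\}.
\end{equation}
For a function $\eta:\mS^2\to\R$, write $\eta_t=\eta(S_t,S_{t+1})$. Call $\eta$ \emph{centered} if $\sum_yP(x,y)\eta(x,y)=0$ for all $x\in C$. By \eqref{eq:centered}, $\xi$ is centered.

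\begin{lemma}[Centered sums]\label{lem:sum}
If $\eta$ is centered, then under $\pr_C$ the variables $J_t\eta_t$ have mean zero and are pairwise orthogonal. Moreover,
\[
\Bigl\|\sum_t(1-J_t)\eta_t\Bigr\|=O(1)\qquad\text{and}\qquad\Bigl\|\sum_t\eta_t\Bigr\|=O(\sqrt n).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
The variable $J_t\eta_t$ is $\mH_{t+1}$-measurable, and $\E_C[J_t\eta_t\mid\mH_t]=0$ by \eqref{eq:markov}. This proves the first claim and gives $\|\sum_tJ_t\eta_t\|^2\le n\max|\eta|^2$.

Since $|\sum_t(1-J_t)\eta_t|\le T_C\max|\eta|$, it remains to show that $\|T_C\|<\infty$. Let $U$ be the set of states outside $C$ from which $C$ can be reached. As $U$ is finite, there are $m\ge1$ and $\varepsilon\in(0,1)$ such that, from any state of $U$, the chain enters $C$ within $m$ steps with probability at least $\varepsilon$. On the event $\{p+jm<T_C<\infty\}$, the states $S_p,S_{p+m},\dots,S_{p+jm}$ almost surely all lie in $U$. Hence $\pr_C(T_C>p+jm)\le(1-\varepsilon)^j/\pr(S_C)$, and so $\|T_C\|<\infty$.
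\end{proof}

\begin{lemma}[Time averages]\label{lem:average}
For each $f:\mS\to\R$ there is a number $\bar f$ such that
\[
\Bigl\|\frac1n\sum_tf(S_t)-\bar f\Bigr\|=O(n^{-1/2}).
\]
If $f$ is non-negative and does not vanish identically on $C$, then $\bar f>0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:average}]
For $u\in\R^C$ and $x\in C$, write $Pu(x)=\sum_{y\in C}P(x,y)u(y)$. If $u\ge Pu$, then every successor of a state that minimizes $u$ also minimizes $u$, so $u$ is constant. The same holds if $u\le Pu$, by passing to $-u$. Therefore the kernel of the linear map
\[
\R\times\R^C\to\R^C,\qquad(c,u)\mapsto c+u-Pu,
\]
consists of the pairs with $u$ constant and $c=0$. This kernel has dimension one, so the map is onto. Choose $\bar f$ and $u$ with
\begin{equation}\label{eq:poisson}
f=\bar f+u-Pu\qquad\text{on }C,
\end{equation}
and set $u=0$ outside $C$. Then $\eta(x,y)=f(x)-\bar f-u(x)+u(y)$ is centered, and
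\[
\sum_tf(S_t)-n\bar f=\sum_t\eta_t+u(S_p)-u(S_T).
\]
Lemma~\ref{lem:sum} gives the stated bound. Finally, if $f\ge0$ and $\bar f\le0$, then $u\ge Pu$ by \eqref{eq:poisson}. So $u$ is constant on $C$, and $0\le f=\bar f\le0$ there.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:consistency}]
Apply Lemma~\ref{lem:average} to $D$. For every $F$, it shows that the limit $R=R(C)$ exists, that it equals $\bar D$, and that $\|\hat d_T-R\|=O(n^{-1/2})$. Since $F$ occurs in $C$, we have $R>0$. The denominator in \eqref{eq:est} is at least $n\hat d_T$, so by Chebyshev's inequality it vanishes with probability $O(1/n)$.

Put $\Delta_T=\tilde g_T(F)-g(F)$. Whether or not the denominator vanishes,
\[
\sum_tw_t\sum_{a\in\mA_t}K(F,F_t(a))\bigl(Y_{t+1}(a)-\tilde g_T(F)\bigr)=0.
\]
The first term of the kernel contributes $M_T-n\hat d_T\Delta_T$ to this sum. The second contributes at most $nL\beta$ in absolute value, because the outcomes and $\tilde g_T(F)$ lie in $[0,1]$. Thus
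\begin{equation}\label{eq:basic}
|\hat d_T\Delta_T-M_T/n|\le L\beta,
\end{equation}
and consequently
\begin{equation}\label{eq:linear}
|R\Delta_T-M_T/n|\le L\beta+|\hat d_T-R|\,|\Delta_T|.
\end{equation}
Now $|\Delta_T|\le1$, and $\|M_T\|=O(\sqrt n)$ by Lemma~\ref{lem:sum}. Therefore
\[
R\,\|\Delta_T\|\le\|M_T\|/n+L\beta+\|\hat d_T-R\|=O(n^{-1/2}+\beta).
\]
For the last claim, note that $\pr_C(T_C\le T)\to1$. On $\{T_C\le T\}$, each current query is one of the finitely many features that occur in $C$, so a union bound applies.
\end{proof}

\section{Proof for Asymptotic Normality}\label{app:normal}

We use L\'evy's continuity theorem in the following form: if $\E e^{i\theta X_T}\to e^{-\theta^2s^2/2}$ for every real $\theta$, then $X_T$ converges in distribution to $\mN(0,s^2)$.

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
Define
\[
W_T=\frac1{\sqrt n}\sum_tJ_t\xi_t,\qquad
\rho(x)=\I\{x\in C\}\sum_yP(x,y)\,\xi(x,y)^2,\qquad
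\hat\rho_T=\frac1n\sum_t\rho(S_t).
\]
Lemma~\ref{lem:sum} gives $\|M_T/\sqrt n-W_T\|\to0$, and Lemma~\ref{lem:average} gives $\|\hat\rho_T-\bar\rho\|\to0$.

\medskip\noindent\textbf{The variance}:
By Lemma~\ref{lem:sum} and \eqref{eq:markov}, $\Var_C(W_T)=\E_C\hat\rho_T\to\bar\rho$. The standard deviations of $W_T$ and $M_T/\sqrt n$ differ by at most $\|M_T/\sqrt n-W_T\|$, and $n/T\to1$. So for every $F$ the limit $\sigma_c^2$ in \eqref{eq:constants} exists and equals $\bar\rho$. Summing \eqref{eq:poisson} against $\pi$ gives $\bar f=\sum_{x\in C}\pi(x)f(x)$, which proves \eqref{eq:formula}.

If $F$ did not occur in $C$, then $\rho$ would vanish identically. Since $\sigma_c>0$, the feature $F$ does occur in $C$. Hence $R=R(C)>0$, and Theorem~\ref{thm:consistency} applies.

\medskip\noindent\textbf{The normal limit}:
Fix $\theta\in\R$. Let $\phi_T(x)=\sum_yP(x,y)e^{i\theta\xi(x,y)/\sqrt n}$ for $x\in C$, and let $\phi_T(x)=1$ otherwise. By \eqref{eq:markov},
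\[
\E_C\bigl[e^{i\theta J_t\xi_t/\sqrt n}\bigm|\mH_t\bigr]=\phi_T(S_t).
\]
Since $\xi$ is bounded and centered, Taylor's formula gives, for large $n$ and uniformly in $x$,
\[
\phi_T(x)=1-\frac{\theta^2\rho(x)}{2n}+O(n^{-3/2})
=\exp\Bigl(-\frac{\theta^2\rho(x)}{2n}+O(n^{-3/2})\Bigr).
\]
In particular $\phi_T(x)\ne0$. As $0\le\hat\rho_T\le L^2$, the product
\[
Q_T=\prod_t\phi_T(S_t)^{-1}=\exp\bigl(\theta^2\hat\rho_T/2+O(n^{-1/2})\bigr)
\]
is uniformly bounded, and it tends in probability to $q=e^{\theta^2\sigma_c^2/2}$. Conditioning in turn on $\mH_{T-1},\dots,\mH_p$ removes one factor at a time and gives
\[
\E_C\bigl[e^{i\theta W_T}Q_T\bigr]=\E_C\prod_t\frac{e^{i\theta J_t\xi_t/\sqrt n}}{\phi_T(S_t)}=1.
\]
By bounded convergence,
\[
\bigl|q\,\E_Ce^{i\theta W_T}-1\bigr|=\bigl|\E_C\bigl[e^{i\theta W_T}(q-Q_T)\bigr]\bigr|\le\E_C|q-Q_T|\to0.
\]
By L\'evy's theorem, $W_T$ converges in distribution to $\mN(0,\sigma_c^2)$. Hence so does $M_T/\sqrt n$.

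\medskip\noindent\textbf{The estimator}:
By \eqref{eq:linear}, the Cauchy--Schwarz inequality and Theorem~\ref{thm:consistency},
\[
\E_C\bigl|R\sqrt n\,\Delta_T-M_T/\sqrt n\bigr|
\le L\sqrt n\,\beta+\sqrt n\,\|\hat d_T-R\|\,\|\Delta_T\|
=O(\sqrt n\,\beta+n^{-1/2})\to0.
\]
Since $n/T\to1$, it follows that $\sqrt T\Delta_T$ converges in distribution to $\mN(0,\sigma_c^2/R^2)$.

Finally, let $G_T$ be the distribution function of $\sqrt T\Delta_T$ under $\pr_C$, and let $G$ be that of the limit. Integration by parts bounds the Wasserstein distance by $\int|G_T(z)-G(z)|\,dz$. Theorem~\ref{thm:consistency} gives $\|\sqrt T\Delta_T\|=O(1)$, so by Chebyshev's inequality the integrand is at most $\min(1,c/z^2)$ for a constant $c$. It tends to $0$ pointwise, and dominated convergence completes the proof.
\end{proof}

\end{document}
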